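# The Optimal Rate of High-accuracy Sampling on Compact Manifolds with Heat-kernel Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Proximal Sampler of Guan, Balasubramanian and Ma sees its target only through the Riemannian Heat-kernel (RHK) oracle. With a small step size $\eta$ and log-Sobolev constant $\alpha$, it reaches accuracy $\varepsilon$ in $\mathcal O(\log(1/\varepsilon)/(\alpha\eta))$ calls. We determine how far any algorithm with this oracle can improve on that bound. On every compact manifold of diameter $D$, the optimal number of calls for Lipschitz potentials is
$$(1+o(1))\,\frac{D^2}{2\pi^2\eta}\,\log\frac1\varepsilon ,$$
as $\varepsilon,\eta\to0$ and then the Lipschitz bound grows. No isoperimetric assumption is needed, and the leading constant involves neither curvature nor dimension. Under a log-Sobolev inequality the optimal number is $\Theta(\min\{\alpha^{-1},D^2\}\,\eta^{-1}\log(1/\varepsilon))$. Thus the proximal sampler is optimal up to a universal factor when $\alpha D^2\gtrsim1$, while on multimodal targets it can lose an exponential factor. Its $\log^2(1/\varepsilon)$ rate with inexact oracles is also optimal at the step size used there. The lower bound continues a sampler's output law to a complex zero of the partition function. The matching algorithm draws from a softmax distribution using noisy comparisons of its log-weights.

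## 1 Introduction

We study the task of drawing a point from $\pi^X\propto e^{-f}$ on a compact Riemannian manifold $M$. Guan et al. (2025) gave a high-accuracy algorithm for this task, that is, one whose cost is polylogarithmic in $1/\varepsilon$. Their Riemannian Proximal Sampler extends the Euclidean method of Lee et al. (2021) and Chen et al. (2022). It alternates a Manifold Brownian Increment (MBI), which does not depend on $f$, with a call to the RHK oracle. That oracle samples from $e^{-f}$ weighted by a heat kernel at time $\eta$.

Under a log-Sobolev inequality (LSI) with constant $\alpha$, they show that $\mathcal O(\log(1/\varepsilon)/(\alpha\eta))$ calls suffice. Their inexact oracles work at $\eta\asymp1/\log(1/\varepsilon)$, which leads to $\tilde{\mathcal O}(\log^2(1/\varepsilon))$ calls. They give no lower bound, and they leave the precise dependence on parameters other than $\varepsilon$ for future work.

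Existing lower bounds for sampling concern other oracles. For exact values and gradients, see Chewi et al. (2023) and, under an LSI, Zhou and Suzuki (2026). Stochastic gradients are treated by Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026). They are the closer analogue, because an RHK call yields a stochastic gradient of a smoothed potential with variance $\sigma^2\approx1/\eta$ in each direction. For sub-Gaussian noise, Chen et al. (2026) record lower bounds of order $\sigma^2/\alpha$ and $(\sigma^2\log(1/\varepsilon)/\alpha)^{1/2}$. Neither gives the product $(\sigma^2/\alpha)\log(1/\varepsilon)$ that would match the proximal sampler.

Closest to our method are Nacu and Peres (2005) and Vence-Nogueira (2026). The former show that a Bernoulli factory with exponential tails can only simulate an analytic function. The latter proves that sampling a 1-Lipschitz tilt of a Gaussian from function values needs a budget of $\Theta(\log(1/\varepsilon))$ queries, in a dimension that grows with the budget. That lower bound, like ours, continues an output probability to a zero of the normalizing constant. It does not identify a leading constant, and it leaves open the joint dependence on the accuracy and the Lipschitz constant.

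This leaves the following question:

> *How many heat-kernel oracle calls does high-accuracy sampling on a manifold require?*

We answer it for small step sizes. Theorem 5 gives matching upper and lower bounds on every compact manifold, with leading constant $D^2/(2\pi^2)$. Theorem 6 gives the answer under an LSI up to universal constants, and Corollary 8 treats inexact oracles. Table 1 compares these results with the earlier guarantees. Section 5 describes the lower bound and Section 6 the optimal algorithm. All proofs are in the appendices.

| Assumption | Oracle | Guan et al. (2025) | Optimal number of calls | Source |
|---|---|---|---|---|
| Lipschitz | exact | depends on the LSI constant | $\sim\frac{D^2}{2\pi^2\eta}\log\frac1\varepsilon$ | Theorem 5 |
| Lipschitz, $\alpha$-LSI | exact | $\mathcal O(\frac1{\alpha\eta}\log\frac1\varepsilon)$ | $\Theta(\frac{\min\{1/\alpha,D^2\}}{\eta}\log\frac1\varepsilon)$ | Theorem 6 |
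| Lipschitz | inexact, $\eta=1/\log\frac1\varepsilon$ | $\tilde{\mathcal O}(\log^2\frac1\varepsilon)$ | $\sim\frac{D^2}{2\pi^2}\log^2\frac1\varepsilon$ | Corollary 8 |

*Table 1: RHK calls needed for total variation error $\varepsilon$, when $\varepsilon$ and $\eta$ are small and the Lipschitz bound is large.*

## 2 Preliminaries

Throughout, $M$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$ and diameter $D$. Distributions carry superscripts, as in $\pi^X$, and a bare $\pi$ is the number. We write $\|\rho-\rho'\|_{TV}=\sup_A|\rho(A)-\rho'(A)|$.

A probability measure $\rho$ satisfies $\alpha$-LSI if $\operatorname{Ent}_\rho(g)\le\frac1{2\alpha}\int|\operatorname{grad}g|^2/g\,d\rho$ for all smooth $g>0$. Let $\mathcal F_G$ be the set of smooth $f$ with $|\operatorname{grad}f|\le G$. Let $\mathcal F_{G,\alpha}$ be the subset for which $\pi^X\propto e^{-f}$ satisfies $\alpha$-LSI.

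### 2.1 Curvature and the Heat Kernel

Fix $K>0$ with $\operatorname{Ric}\ge-K$. Let $P_t$ be the semigroup of Brownian motion, generated by half the Laplace–Beltrami operator, and let $\nu(t,x,y)$ be its kernel. Put
$$\tau_+=\frac{e^{Kt}-1}{K},\qquad\tau_-=\frac{1-e^{-Kt}}{K}.$$
Both are asymptotic to $t$ as $t\to0$.

**Fact 1** (Bakry et al., 2014, Theorem 5.5.2). *For smooth $g>0$, we have $|\operatorname{grad}P_tg|\le e^{Kt/2}P_t|\operatorname{grad}g|$ and*
$$\frac{\tau_-}{2}\,\frac{|\operatorname{grad}P_tg|^2}{P_tg}\;\le\;P_t(g\log g)-P_tg\log P_tg\;\le\;\frac{\tau_+}{2}\,P_t\Big(\frac{|\operatorname{grad}g|^2}{g}\Big).$$

In particular, every 1-Lipschitz function $h$ is a uniform limit of the smooth 1-Lipschitz functions $e^{-Kt/2}P_th$.

### 2.2 Bernoulli Factories

**Fact 2** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $I\subset(0,1)$ be a closed interval and $\phi:I\to(0,1)$ be real analytic. There is an algorithm that turns independent Bernoulli$(p)$ variables, with $p\in I$ unknown, into one Bernoulli$(\phi(p))$ variable. The number of inputs it uses has exponential tails, uniformly in $p\in I$.*

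## 3 The Oracle Model

A call $\mathrm{RHK}(t,y)$ returns a fresh sample from
$$\pi_t^{X|Y}(x|y)\propto e^{-f(x)}\nu(t,x,y).$$

**Definition 3.** An *$(\eta,N)$-sampler* is a randomized algorithm with measurable decision rules that makes at most $N$ calls $\mathrm{RHK}(t_k,y_k)$ and then outputs a point of $M$. The centers $y_k\in M$ and step sizes $t_k\in(0,\eta]$ may depend on all earlier replies. The algorithm has no other access to $f$. It knows $M$, and computation that does not involve $f$ is free. For a class $\mathcal F$ of potentials, put
$$\operatorname{err}(\mathcal F,\eta,N)=\inf_{(\eta,N)\text{-samplers}}\ \sup_{f\in\mathcal F}\ \|\operatorname{Law}(\text{output})-\pi^X\|_{TV}.$$

MBI steps are free in this model, so $N$ iterations of the Riemannian Proximal Sampler form an $(\eta,N)$-sampler. Some cap on the step size is necessary, since $\pi^{X|Y}_t\to\pi^X$ as $t\to\infty$.

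Both of our bounds rest on the following description of a single call, proved in Appendix D. Write $u_t=\log P_te^{-f}$.

**Lemma 4.** *Given $G$ and $\delta\in(0,1)$, there is $\eta_0>0$ such that the following holds for all $f\in\mathcal F_G$, $t\le\eta_0$, $y\in M$ and $X\sim\pi_t^{X|Y}(\cdot|y)$.*

1. *If $h$ is smooth and $|\operatorname{grad}h|\le1$, then $\operatorname{Var}h(X)\le(1+\delta)t$.*
2. *If $v\in T_yM$ and $|v|\le1$, then $S=\langle v,\operatorname{grad}_y\log\nu(t,X,y)\rangle$ satisfies*
$$\mathbb ES=\langle v,\operatorname{grad}u_t(y)\rangle,\qquad t\,\mathbb ES^2\le1+\delta,\qquad\mathbb Ee^{tS^2/16}\le2.$$
3. *We have $|\operatorname{grad}u_t|\le2G$. If $d(y,y')\le\sqrt t$, then $\mathbb E\min\{1,\nu(t,X,y')/\nu(t,X,y)\}\ge1/4$.*

## 4 Optimal High-Accuracy Rates

### 4.1 Exact Oracles

Our main result follows. The lower bound is proved in Appendix A and the upper bound in Appendix B.

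**Theorem 5.** *For every $M$ and $\delta\in(0,1)$ there is $G_0$ with the following property. For each $G\ge G_0$ there are $C,\eta_0>0$, depending only on $(M,G,\delta)$, such that for all $\eta\le\eta_0$ and all $N\ge0$,*
$$\frac1C\exp\Big(-(1+\delta)\frac{2\pi^2\eta N}{D^2}\Big)\;\le\;\operatorname{err}(\mathcal F_G,\eta,N)\;\le\;C\exp\Big(-(1-\delta)\frac{2\pi^2\eta N}{D^2}\Big).$$

The classes $\mathcal F_G$ increase with $G$, so the upper bound holds for every $G$. Since $C$ does not depend on $\eta$, the formula in the abstract holds however $\varepsilon$ and $\eta$ tend to zero relative to each other.

The result concerns oracle calls and not running time. We do not estimate $C$, which can be very large when $d$ or $G$ is large. It contributes an additive term of order $D^2\eta^{-1}\log C$ to the number of calls.

We next add the LSI assumption of Guan et al. (2025). The remaining results of this section are proved in Appendix C.

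**Theorem 6.** *There is a universal constant $c_*$ with the following property. Let $\alpha>0$ and $\lambda=\max\{\alpha,D^{-2}\}$. For each $G\ge G_0(M,\alpha)$ there are $C,\eta_0>0$ such that for all $\eta\le\eta_0$ and all $N\ge0$,*
$$C^{-1}e^{-c_*\lambda\eta N}\;\le\;\operatorname{err}(\mathcal F_{G,\alpha},\eta,N)\;\le\;Ce^{-\lambda\eta N/2}.$$
*When $\alpha\ge D^{-2}$, the Riemannian Proximal Sampler attains the upper bound.*

So when $\alpha D^2\ge1$, adaptivity, momentum and post-processing can improve the proximal sampler's rate by at most a universal factor. On multimodal targets the situation is different, and the loss lies in the algorithm itself.

**Proposition 7.** *For all large $G$ there are $f\in\mathcal F_G$ and an initial law $\rho_0\le2\pi^X$ such that, for all small $\eta$, the law $\rho_k$ of the $k$-th iterate of the Riemannian Proximal Sampler satisfies*
$$\|\rho_k-\pi^X\|_{TV}\ge c\,(1-\eta e^{-GD/5})^k,\qquad c=c(M)>0.$$

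### 4.2 Inexact Oracles

Call an oracle *$\zeta$-accurate* if each reply, given the past, is within $\zeta$ of the exact reply in total variation. Theorem 8 of Guan et al. (2025) uses such oracles with $\eta^{-1}$ of order $\log(1/\varepsilon)$.

**Corollary 8.** *Fix $\delta\in(0,1)$ and a sufficiently large $G$. Let $\eta=1/\log(1/\varepsilon)$ and $\zeta\le\varepsilon/\log^3(1/\varepsilon)$. Let $N^*$ be the least $N$ for which some $(\eta,N)$-sampler has error at most $\varepsilon$ for every $f\in\mathcal F_G$ and every $\zeta$-accurate oracle. For all small $\varepsilon$,*
$$(1-\delta)\frac{D^2}{2\pi^2}\log^2\frac1\varepsilon\;\le\;N^*\;\le\;(1+\delta)\frac{D^2}{2\pi^2}\log^2\frac1\varepsilon.$$

By Theorem 6, an $\Omega(\log^2(1/\varepsilon))$ bound persists under any fixed LSI constant. Within this model, removing the second logarithm requires an oracle that works at larger step sizes.

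**Remark.** Our lower bounds concern a fixed budget of calls, as do the guarantees of Guan et al. With a random number of calls, an exact sample can be drawn at expected cost $\mathcal O_{M,G}(1/\eta)$; see the end of Appendix B.2. For any such sampler, truncation turns Theorem 5 into a lower bound on the probability of using more than $N$ calls.

## 5 Lower Bounds via Zeros of the Partition Function

We first give the intuition for the constant. Suppose the target has two narrow modes at distance $D$, with unknown log-odds $w$. The sampler must choose one of them with probability $1/(1+e^{-w})$.

With $N$ calls it can estimate $w$ up to noise of variance $D^2/(\eta N)$. This noise damps the frequency $\omega$ by the factor $\exp(-\omega^2D^2/(2\eta N))$. The logistic function has poles at $\pm i\pi$, so its Fourier transform decays only like $e^{-\pi|\omega|}$. The two curves cross at $|\omega|=2\pi\eta N/D^2$, where both equal $\exp(-2\pi^2\eta N/D^2)$.

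The proof replaces this Fourier picture by analytic continuation, which accommodates adaptive queries. Let $f$ and $h$ be smooth with $|\operatorname{grad}h|\le1$. Define
$$\pi^X_\theta\propto e^{\theta h-f},\qquad Z(\theta)=\int e^{\theta h}\,d\pi_0^X,\qquad\mathcal E_r=\{f-\theta h:\theta\in[-r,r]\}.$$
The function $Z$ is entire and is positive on $\mathbb R$.

**Lemma 9.** *Given $R>0$ and $\delta\in(0,1)$, there is $\eta_0>0$ such that the following holds. Take any $(\eta,N)$-sampler with $\eta\le\eta_0$ and any measurable $\varphi:M\to\mathbb C$ with $|\varphi|\le1$. For $\theta\in[-R,R]$, let $Q(\theta)$ be the mean of $\varphi(\text{output})$ when the target is $\pi^X_\theta$. Then $Q$ extends continuously to the square $|\operatorname{Re}\theta|,|\operatorname{Im}\theta|\le R$, is holomorphic inside it, and satisfies*
$$|Q(\theta)|\le\exp\big(\tfrac12(1+\delta)\,\eta N\,(\operatorname{Im}\theta)^2\big).$$

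The target, in contrast, has a pole at every zero of $Z$. This limits how well the two can agree on the real axis.

**Theorem 10.** *Suppose $Z(\theta_0)=0$, and let $r>0$ and $\delta\in(0,1)$. There are $c,\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and $N\ge0$.*

1. *We have $\operatorname{err}(\mathcal E_r,\eta,N)\ge c\exp(-\Lambda(\theta_0/r)\,r^2\eta N)$, where $\Lambda$ is a universal, locally bounded function on $\mathbb C\setminus\mathbb R$.*
2. *If $\theta_0=ib$ with $0<2b<r$, then*
$$\operatorname{err}(\mathcal E_r,\eta,N)\ge c\exp\Big(-\frac{2(1+\delta)b^2}{1-2b^2/r^2}\,\eta N\Big).$$

A zero exists whenever $h$ is not constant. Indeed, the moment generating function of a bounded random variable has exponential type. If it has no zeros, Hadamard's factorization theorem shows that it equals $e^{a\theta}$, so the variable is constant.

**Example 11.** Guan et al. test their sampler on von Mises–Fisher distributions on the sphere, which correspond to $h(x)=\langle\mu,x\rangle$. By Theorem 10, these already require $\Omega(\eta^{-1}\log(1/\varepsilon))$ calls. This remains true when the unit vector $\mu$ is known and the concentration parameter lies in any given interval of positive length.

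## 6 An Optimal Sampler via Noisy Comparisons

Dividing the metric tensor by $D^2$ sends $(\eta,G,\alpha)$ to $(\eta/D^2,GD,\alpha D^2)$ and leaves the oracle unchanged. **From now on we assume $D=1$.**

Put $u=u_\eta$ and $\pi^Y\propto e^u$. If $Y\sim\pi^Y$, then $\mathrm{RHK}(\eta,Y)$ has law exactly $\pi^X$. It therefore suffices to sample from $\pi^Y$.

Fix a small $s>0$ that does not depend on $\eta$ or $N$. Let $y_1,\dots,y_m$ be a maximal $s$-separated set, with Voronoi cells $A_1,\dots,A_m$. The log-weights of the cells are
$$w_j=\log\int_{A_j}e^u=\log\operatorname{vol}(A_j)+u(y_j)+\ell_j,\qquad e^{\ell_j}=\frac1{\operatorname{vol}(A_j)}\int_{A_j}e^{u-u(y_j)}.\tag{6.1}$$
We must choose cell $j$ with probability $p_j(w)=e^{w_j}/\sum_ke^{w_k}$.

The differences $w_j-w_k$ can be estimated by querying along a geodesic from $y_k$ to $y_j$, whatever barrier lies between them. This is the idea behind umbrella sampling and path sampling (Torrie and Valleau, 1977; Gelman and Meng, 1998). The difficulty is to turn estimates with polynomially small error into a draw with exponentially small error, at the best exponent.

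> **Algorithm 1: Comparison Sampler**
>
> 1. Choose a cell $J$ by Algorithm 2, using the comparisons (6.3).
> 2. Draw $Y$ from $\pi^Y$ conditioned on $A_J$, by Lemma 13.
> 3. Return $\mathrm{RHK}(\eta,Y)$.
>
> If the budget of $N$ calls would be exceeded, stop and return $y_1$.

### 6.1 Choosing a Cell

Dughmi et al. (2017) sample exactly from a softmax distribution using a random number of noisy observations. Seita et al. (2017) approximate a logistic test by deconvolving Gaussian noise. We need a fixed budget and a sharp exponent.

**Proposition 12.** *Let $m\ge2$, $\delta\in(0,1/10)$, $C_1\ge1$ and $\sigma^2\ge32\pi^2C_1^2/\delta^3$. Let $w\in\mathbb R^m$ be unknown. Suppose that for all $j,k$ we can draw independent copies of a variable $U_{jk}$ with*
$$\mathbb EU_{jk}=w_j-w_k,\qquad\mathbb EU_{jk}^2\le\sigma^2,\qquad\mathbb E\exp\big(U_{jk}^2/(C_1\sigma^2)\big)\le2.$$
*For every real $n\ge0$, there is a procedure that uses at most $(1+\delta)^2n$ draws and returns an index $J$ with*
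$$\|\operatorname{Law}(J)-p(w)\|_{TV}\le C\exp\big(-(1-2\delta)\,2\pi^2n/\sigma^2\big),\qquad C=C(m,\sigma,\delta,C_1).$$

The exponent does not depend on $m$. The procedure achieves this by spending almost all its draws on one randomly chosen Fourier direction.

Let $\mathcal H=\{\omega\in\mathbb R^m:\sum_k\omega_k=0\}$, with the measure $d\omega_1\cdots d\omega_{m-1}$ and the norm $\|\omega\|=\frac12\sum_k|\omega_k|$. Let $e_j$ be the standard basis vectors and $a_j=e_j-\frac1m\mathbf 1$. The pairing $\langle\cdot,\cdot\rangle$ on $\mathbb C^m$ is bilinear. We use the identity
$$p_j(w)=\int_{\mathcal H}\Gamma_m(\omega)\,e^{\langle a_j+i\omega,\,w\rangle}\,d\omega,\qquad\Gamma_m(\omega)=(2\pi)^{1-m}\prod_{k=1}^m\Gamma\big(\tfrac1m-i\omega_k\big),\tag{6.2}$$
proved in Appendix B.1. The exponentials are estimated without bias by the Poisson estimator (see Beskos et al., 2006).

A *batch of intensity $n'$* consists of $L\sim\operatorname{Poisson}(n')$ independent draws $U_1,\dots,U_L$, each for an independently chosen pair $(j,k)$. Call it *regular* if $L\le(1+\delta)n'$ and $\sum_lU_l^2\le(1+\delta)\sigma^2n'$. If $L$ is too large, the batch is declared irregular without making any draws.

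> **Algorithm 2: Softmax from Noisy Comparisons** (for large $n$)
>
> Put $\Omega=2\pi n/((1+\delta)^2\sigma^2)$ and $\mathcal S=\{\omega\in\mathcal H:n^{1/4}<\|\omega\|\le\Omega\}$.
>
> 1. Draw a batch $(U_l)$ of intensity $\delta n$, using pairs $(j_l,m)$ with $j_l$ uniform in $\{1,\dots,m\}$. Put $V_l=mU_le_{j_l}$ and $E_0(z)=\prod_l\big(1+\langle z,V_l\rangle/(\delta n)\big)$.
> 2. Draw $\omega^*$ uniformly from $\mathcal S$. Draw a batch $(U'_l)$ of intensity $n$, using the pair $(j,k)$ with probability $(\omega^*_j)_+(\omega^*_k)_-/\|\omega^*\|^2$. Put $E_1=\prod_l\big(1+i\|\omega^*\|U'_l/n\big)$.
> 3. If either batch is irregular, return $m$. Otherwise compute $q_j=\operatorname{Re}(q_j^{\rm lo}+q_j^{\rm hi})$, where
> $$q_j^{\rm lo}=\int_{\|\omega\|\le n^{1/4}}\Gamma_m(\omega)E_0(a_j+i\omega)\,d\omega,\qquad q_j^{\rm hi}=\operatorname{vol}(\mathcal S)\,\Gamma_m(\omega^*)E_0(a_j)E_1.$$
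> 4. Return $j<m$ with probability $q_j$, and $m$ with the remaining probability.

### 6.2 Implementing the Comparisons

Operations inside one cell can be done exactly and cheaply. For $a\ge1$, say that a routine *has cost $\mathcal O(a)$* if its number of calls $\mathcal N$ satisfies $\mathbb E\exp(\mathcal N/(Ca))\le2$ for a universal constant $C$.

**Lemma 13.** *Let $f\in\mathcal F_G$ and $2Gs\le1$. Let $\eta\le s^2$ be small enough for Lemma 4. For each $j$, at cost $\mathcal O(s^2/\eta)$ one can*

1. *draw $\hat\ell_j\in\{-2,2\}$ with $\mathbb E\hat\ell_j=\ell_j$;*
2. *draw a point from $\pi^Y$ conditioned on $A_j$.*

Now let $\gamma:[0,1]\to M$ be a constant-speed minimizing geodesic from $y_k$ to $y_j$. Draw $r$ uniformly from $[0,1]$, call $X=\mathrm{RHK}(\eta,\gamma(r))$, and put
$$W=\langle\gamma'(r),\operatorname{grad}_y\log\nu(\eta,X,\gamma(r))\rangle.$$
Since $|\gamma'|\le D=1$, Lemma 4 gives $\mathbb EW=u(y_j)-u(y_k)$ and $\mathbb EW^2\le(1+\delta)/\eta$. This is where the diameter enters the rate. With $b=\lceil s/\eta\rceil$ and all ingredients independent, define
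$$U_{jk}=\log\frac{\operatorname{vol}(A_j)}{\operatorname{vol}(A_k)}+\hat\ell_j-\hat\ell_k+\frac1b\sum_{i=1}^bW_i.\tag{6.3}$$
For small $s$, one comparison takes about $s/\eta$ calls and has second moment at most about $1/s$. Proposition 12 then gives the exponent $2\pi^2\eta N$.

## 7 Conclusion

At high accuracy and small step size, the cost of sampling with the RHK oracle is determined by the diameter of the manifold. Under an LSI with $\alpha D^2\gtrsim1$, both the $\log(1/\varepsilon)$ and the $\log^2(1/\varepsilon)$ guarantees of Guan et al. (2025) are optimal in this model. When $\alpha D^2\ll1$, their factor $1/\alpha$ can be replaced by $D^2/(2\pi^2)$.

Three questions remain open: (i) the sharp leading constant for a fixed LSI constant or a fixed Lipschitz bound, (ii) the optimal dependence of the additive term on $d$ and $G$, and (iii) the optimal exponent when the step size is not small.

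## Appendix A: Proof of the Lower Bound

### A.1 Continuing the Output Law

**Proof of Lemma 9.** Fix a query $(t,y)$ with $t\le\eta$. For real $a$, let $\mu_a$ be the law of the reply when the target is $\pi^X_a$. Let $\theta=a+ib$ lie in the square.

Apply Lemma 4 with $G=\sup|\operatorname{grad}f|+R$ and with $\delta/2$ in place of $\delta$. Centering $h$ and using $\cos x\ge1-x^2/2$, we obtain for small $\eta_0$
$$|\mu_a(e^{ibh})|\ \ge\ 1-\tfrac12b^2(1+\tfrac\delta2)t\ \ge\ \exp\big(-\tfrac12(1+\delta)\eta b^2\big).\tag{A.1}$$

Define $L(\theta;x)=e^{\theta h(x)}/\mu_0(e^{\theta h})$. Since $\mu_0(e^{\theta h})=\mu_0(e^{ah})\mu_a(e^{ibh})$, this function is holomorphic in $\theta$ on the square and is bounded uniformly in $(t,y,x)$. For real $a$ it equals $d\mu_a/d\mu_0$. By (A.1),
$$|L(a+ib;x)|\le L(a;x)\exp\big(\tfrac12(1+\delta)\eta b^2\big).\tag{A.2}$$

Run the sampler on $\pi_0^X$, and let $L_k(\theta)$ be this function evaluated at the $k$-th query and reply. The decision rules do not depend on the target. Hence, for real $a$, the product $\prod_kL_k(a)$ over the calls made is the likelihood ratio of the whole run, including the output. It follows that
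$$Q(\theta)=\mathbb E_0\Big[\varphi(\text{output})\prod_kL_k(\theta)\Big]$$
for real $\theta$. By bounded convergence, the right side is continuous on the square and holomorphic inside it. The bound follows from (A.2) and $\mathbb E_0\prod_kL_k(a)=1$. ∎

### A.2 From a Zero to an Error Bound

**Proof of Theorem 10.** Suppose a sampler has error at most $\varepsilon\in(0,1]$ on $\mathcal E_r$. Put
$$R=r\big(\lceil|\theta_0|/r\rceil+1\big),\qquad T=(1+\delta)\eta N,\qquad E=\log(1/\varepsilon).$$
Apply Lemma 9 with $\varphi=e^{-i(\operatorname{Im}\theta_0)h}$, and define
$$\Psi(\theta)=Z(\theta)Q(\theta)-\int\varphi\,e^{\theta h}\,d\pi_0^X.$$
For $\theta\in[-r,r]$ we have $|\Psi(\theta)|=Z(\theta)\,|Q(\theta)-\pi^X_\theta(\varphi)|\le2Z(\theta)\varepsilon$. Also $\Psi(\theta_0)=-Z(\operatorname{Re}\theta_0)\ne0$. So there are constants $C,C'>0$, independent of the sampler and of $(\eta,N,\varepsilon)$, such that the subharmonic function $F=\log(|\Psi|/C)$ satisfies
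$$F\le-E\ \text{ on }[-r,r],\qquad F(x+iy)\le\tfrac12Ty^2\ \text{ on the square},\qquad F(\theta_0)\ge-C'.$$

**Part 1.** Let $\varpi>0$ be the harmonic measure of the slit $[-r,r]$ in $\{|\theta|<R\}\setminus[-r,r]$, seen from $\theta_0$. On the outer circle, $F\le R^2\eta N$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
$$-C'\le F(\theta_0)\le-\varpi E+(1-\varpi)R^2\eta N.$$
This proves the claim with $\Lambda=R^2/(r^2\varpi)$. By scaling, $\Lambda$ depends only on $\theta_0/r$. It is locally bounded off the real axis, because $R/r$ takes finitely many values locally and each of the corresponding harmonic measures is positive and continuous.

**Part 2.** On the rectangle $|x|\le r$, $0\le y\le2b$, consider the harmonic function
$$H(x,y)=-E\Big(1-\frac y{2b}\Big)+Tby+\frac E{r^2}\big(x^2+y(2b-y)\big).$$
Its last term is nonnegative there. On the boundary of the rectangle:

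- on the bottom side, $H\ge-E$;
- on the top side, $H\ge2b^2T=Ty^2/2$;
- on the vertical sides, $H\ge Tby\ge Ty^2/2$.

Thus $F\le H$ on the boundary, and hence inside. At $\theta_0=ib$ this reads
$$-C'\le-\frac E2+Tb^2+\frac{Eb^2}{r^2}.$$
Solving for $E$ proves the claim. ∎

### A.3 Two Modes at Maximal Distance

**Proof of the lower bound in Theorem 5.** Take $\delta<1/2$, and choose $x_0,x_1$ with $d(x_0,x_1)=1$. By smoothing $d(x_0,\cdot)$, choose a smooth $h$ with $|\operatorname{grad}h|\le1$ and $h(x_1)-h(x_0)>1/(1+\delta)$. Let
$$e^{-f}=\tfrac12\big(\nu(s,x_0,\cdot)+\nu(s,x_1,\cdot)\big).$$
As $s\to0$, the function $Z(\theta)$ converges locally uniformly to $\frac12(e^{\theta h(x_0)}+e^{\theta h(x_1)})$. This limit vanishes at $i\pi/(h(x_1)-h(x_0))$. By Hurwitz's theorem, we can fix $s$ so that $Z$ has a zero $a+ib$ with $0<b<(1+\delta)\pi$. Replacing $f$ by $f-ah$ moves this zero to $ib$.

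Choose $r$ with $2b^2/r^2\le\delta$, and put $G_0=\sup|\operatorname{grad}f|+r$. Then $\mathcal E_r\subset\mathcal F_G$ for every $G\ge G_0$. Theorem 10(2) gives
$$\operatorname{err}(\mathcal F_G,\eta,N)\ge c\exp\Big(-\frac{(1+\delta)^3}{1-\delta}\,2\pi^2\eta N\Big).$$
Since $\delta$ is arbitrary, this is the stated bound. ∎

## Appendix B: Proof of the Upper Bound

### B.1 Analysis of Algorithm 2

**Proof of Proposition 12.** Constants $C$ and $o(1)$ terms depend only on $(m,\sigma,\delta,C_1)$. Note that $|w_j-w_k|\le\sigma$. For $n$ below any fixed threshold, we return $m$ without drawing and enlarge $C$. So assume that $n$ is large. For the analysis, define $q_j$ by the same formulas on irregular batches too.

**Step 1: The identity (6.2).** Both sides are unchanged when a constant is added to every $w_k$, so take $w_m=0$. For $\operatorname{Re}z_k>0$ with $\sum_{k=1}^mz_k=1$, Dirichlet's integral states that
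$$\int_{\mathbb R^{m-1}}\frac{\exp(\sum_{k<m}z_kw_k)}{1+\sum_{k<m}e^{w_k}}\,dw=\prod_{k=1}^m\Gamma(z_k).$$
With $z_k=\frac1m-i\omega_k$, the left side is the Fourier transform of the continuous integrable function $e^{\sum_kw_k/m}/\sum_ke^{w_k}$. Since $1/m\le1/2$, Stirling's formula gives $|\Gamma(\frac1m+it)|\le Ce^{-\pi|t|/2}$. Hence
$$|\Gamma_m(\omega)|\le Ce^{-\pi\|\omega\|}.\tag{B.1}$$
Fourier inversion, followed by multiplication by $e^{\langle a_j,w\rangle}$, gives (6.2).

**Step 2: Means.** If $L\sim\operatorname{Poisson}(n')$ and the $\xi_l$ are i.i.d., integrable and independent of $L$, then
$$\mathbb E\prod_{l\le L}(1+\xi_l)=e^{n'\mathbb E\xi_1}.\tag{B.2}$$
We have $\mathbb EV_l=w-w_m\mathbf 1$ and $\mathbb E[U'_l\,|\,\omega^*]=\langle\omega^*,w\rangle/\|\omega^*\|$. Therefore $\mathbb EE_0(z)=e^{\langle z,w\rangle}$ whenever $\sum_kz_k=0$, and $\mathbb E[E_1\,|\,\omega^*]=e^{i\langle\omega^*,w\rangle}$.

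The two batches are independent. So $\mathbb E(q_j^{\rm lo}+q_j^{\rm hi})$ is the integral (6.2) restricted to $\|\omega\|\le\Omega$. By (B.1),
$$|\mathbb Eq_j-p_j(w)|\le Cn^me^{-\pi\Omega}.\tag{B.3}$$

**Step 3: Second moments.** Let $z=a_j+i\omega$ with $\|\omega\|\le n^{1/4}$. Applying (B.2) to the squared moduli gives
$$\mathbb E|E_0(z)|^2=\exp\Big(2\langle a_j,w\rangle+\frac{\mathbb E|\langle z,V_1\rangle|^2}{\delta n}\Big)\le C$$
and
$$\mathbb E\big[|E_1|^2\,\big|\,\omega^*\big]\le e^{\sigma^2\|\omega^*\|^2/n}\le e^{2\pi\|\omega^*\|}.$$
Using (B.1), Minkowski's inequality and $\operatorname{vol}(\mathcal S)\le Cn^m$, we obtain
$$(\mathbb Eq_j^2)^{1/2}\le Cn^m.\tag{B.4}$$

**Step 4: The $q_j$ are probabilities when both batches are regular.** Put $\hat w=\sum_lV_l/(\delta n)$. By Cauchy–Schwarz, $\sum_k|\hat w_k|\le(1+\delta)m\sigma$. Hence $p_j(\hat w)\ge1/C$ for every $j$.

For $z$ as in Step 3, the numbers $\xi_l=\langle z,V_l\rangle/(\delta n)$ satisfy $\sum_l|\xi_l|^2\le Cn^{-1/2}$. Consequently
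$$E_0(z)=e^{\langle z,\hat w\rangle}\big(1+O(n^{-1/2})\big),\qquad|e^{\langle z,\hat w\rangle}|\le C.$$
By (B.1), and by (6.2) applied at $\hat w$, we get $q_j^{\rm lo}=p_j(\hat w)+o(1)$.

For the second batch, regularity and $\|\omega^*\|\le\Omega$ give
$$|E_1|\le\exp\Big(\frac{(1+\delta)\sigma^2\|\omega^*\|^2}{2n}\Big)\le\exp\Big(\frac{\pi\|\omega^*\|}{1+\delta}\Big).$$
Since $\|\omega^*\|>n^{1/4}$, it follows from (B.1) that
$$|q_j^{\rm hi}|\le Cn^m\exp\Big(-\frac{\pi\delta n^{1/4}}{1+\delta}\Big)=o(1).$$
Thus $q_j=p_j(\hat w)+o(1)$, uniformly over regular outcomes. For large $n$, the numbers $q_1,\dots,q_{m-1}$ are positive and sum to less than one.

**Step 5: Irregular batches are rare.** We have $e^{\mu x}\le1+\mu x+\mu^2e^x$ for $x\ge0$ and $0\le\mu\le1$. So every draw $U$ satisfies
$$\mathbb Ee^{\lambda U^2/\sigma^2}\le1+\lambda+2C_1^2\lambda^2,\qquad0\le\lambda\le1/C_1.$$
Use (B.2) and Markov's inequality with $\lambda=\delta/(4C_1^2)$. A batch of intensity $n'$ then violates the condition on $\sum U_l^2$ with probability at most $e^{-\delta^2n'/(8C_1^2)}$. It violates the condition on $L$ with probability at most $e^{-\delta^2n'/3}$. For the second batch, these bounds hold conditionally on $\omega^*$.

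By the assumption on $\sigma$, the event $\mathcal B$ that some batch is irregular therefore satisfies
$$\mathbb P(\mathcal B)^{1/2}\le2e^{-\delta^3n/(16C_1^2)}\le2e^{-2\pi^2n/\sigma^2}.\tag{B.5}$$

**Step 6: Putting the steps together.** For $j<m$ we have $\mathbb P(J=j)=\mathbb Eq_j-\mathbb E[q_j\mathbf 1_{\mathcal B}]$. By (B.3)–(B.5) and Cauchy–Schwarz,
$$|\mathbb P(J=j)-p_j(w)|\le Cn^m\exp\Big(-\frac{2\pi^2n}{(1+\delta)^2\sigma^2}\Big).$$
Since $(1+\delta)^{-2}>1-2\delta$, the factor $n^m$ can be absorbed. The number of draws is at most $(1+\delta)(\delta n+n)=(1+\delta)^2n$. ∎

### B.2 Exact Operations inside a Cell

For a real number $\Delta$, an *odds coin* for $\Delta$ is a Bernoulli variable with mean $e^\Delta/(1+e^\Delta)$. When $|\Delta|\le1$, a *linear coin* has mean $(2+\Delta)/4$ and an *exponential coin* has mean $e^\Delta/3$.

Each of these three means is an analytic function of $\Delta\in[-1,1]$ with positive derivative and values in $(0,1)$. By Fact 2, for $|\Delta|\le1$ any type of coin can be converted into any other at a cost of $\mathcal O(1)$ tosses. Costs multiply when routines are nested, by Lemma 15.

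**Lemma 14.** *Let $f\in\mathcal F_G$, and let $\eta$ be small enough that Lemma 4 holds and $2G\sqrt\eta\le1$. If $s\ge\sqrt\eta$ and $d(y,y')\le s$, then an odds coin for $\Delta=u(y')-u(y)$ can be tossed at cost $\mathcal O(s^2/\eta)$.*

**Proof.** **Step 1: Nearby points.** Suppose $d(y,y')\le\sqrt\eta$. Let $A(y,y')\ge1/4$ be the expectation in Lemma 4(3). One call yields a Bernoulli variable with mean $A(y,y')$. As in Bennett (1976),
$$e^{u(y)}A(y,y')=\int e^{-f}\min\{\nu(\eta,\cdot,y),\nu(\eta,\cdot,y')\}=e^{u(y')}A(y',y).$$

Now use the two-coin method of Gonçalves et al. (2017). In each round, choose one of the two Bernoulli variables at random and draw it. Output 1 if the one with mean $A(y,y')$ was chosen and succeeds. Output 0 if the other was chosen and succeeds. Otherwise repeat. The odds of the output are $A(y,y')/A(y',y)=e^\Delta$. Each round stops with probability at least $1/4$, so the cost is $\mathcal O(1)$.

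**Step 2: Averaging.** In general, let $L=\lceil s/\sqrt\eta\rceil$, and cut a minimizing geodesic from $y$ to $y'$ into $L$ equal pieces. The increments $\Delta_i$ of $u$ over these pieces satisfy $|\Delta_i|\le1$ and $\sum_i\Delta_i=\Delta$.

Choose $i$ uniformly and toss a linear coin for $\Delta_i$, using Step 1. The result is a linear coin for $\Delta/L$. Converting it gives an odds coin for $\Delta/L$, still at cost $\mathcal O(1)$.

**Step 3: Gambler's ruin.** Use these odds coins as the $\pm1$ steps of a walk started at 0 and stopped at $\pm L$. The odds of stopping at $+L$ are $(e^{\Delta/L})^L=e^\Delta$.

The step probabilities lie in $[\frac1{1+e},\frac e{1+e}]$, so every atom of the sum of $k$ steps is $O(k^{-1/2})$. For a large universal $C$, a block of $CL^2$ steps therefore has displacement exceeding $2L$ in absolute value with probability at least $1/2$. So the walk has cost $\mathcal O(L^2)=\mathcal O(s^2/\eta)$. ∎

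**Proof of Lemma 13.** For $y\in A_j$ we have $|u(y)-u(y_j)|\le2Gs\le1$, and hence $|\ell_j|\le1$. Consider the following trial: draw $y$ uniformly from $A_j$ and toss an exponential coin for $u(y)-u(y_j)$. By Lemma 14, a trial has cost $\mathcal O(s^2/\eta)$. By (6.1), it succeeds with probability $e^{\ell_j}/3$.

A trial is thus an exponential coin for $\ell_j$. Convert such coins into a linear coin $\xi$, and put $\hat\ell_j=4\xi-2$. This proves part 1.

For part 2, repeat the trial until it succeeds and return the last $y$. This is rejection sampling for $e^u\mathbf 1_{A_j}$, with acceptance probability at least $1/(3e)$. ∎

The same argument justifies the remark in Section 4.2. Take $s=1$ in Lemma 14, so that $\Delta=u(y)-u(y_1)\in[-2G,2G]$ for every $y\in M$. Fact 2 converts odds coins for $\Delta$ into coins of mean $e^{\Delta-2G}/2$. Rejection from the uniform law then samples $\pi^Y$ exactly, at expected cost $\mathcal O_G(1/\eta)$.

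### B.3 Counting the Calls

**Proof of the upper bound in Theorem 5.** Fix $G$ and $\delta\in(0,1/10)$. We choose $s$ small in terms of $(M,G,\delta)$, with $2Gs\le1$ and $m\ge2$ in particular. We then choose $\eta_0\le\min\{s^2,\delta s\}$ small enough for Lemma 4.

**Step 1: The comparisons satisfy Proposition 12.** By (6.1) and (6.3), $\mathbb EU_{jk}=w_j-w_k$.

The cell $A_j$ lies between the balls of radii $s/2$ and $s$ about $y_j$. For small $s$, any two cells therefore have volume ratio at most $2^{d+1}$. Let $\overline W$ be the average in (6.3), and put $B=(d+1)\log2+4+2G$. Then
$$|U_{jk}-(\overline W-\mathbb E\overline W)|\le B.$$
If $s(B^2+8)\le\delta$, it follows that
$$\mathbb EU_{jk}^2=(\mathbb EU_{jk})^2+\operatorname{Var}U_{jk}\le B^2+8+\frac{1+\delta}{\eta b}\le\frac{1+2\delta}s=:\sigma^2.$$

Write $\|W\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{W^2/c^2}\le2\}$. Lemma 4(2) gives $\|W\|_{\psi_2}\le4/\sqrt\eta$. An average of $b$ centered independent copies of $W$ has norm at most $C\|W\|_{\psi_2}/\sqrt b$, with $C$ universal (Vershynin, 2018, Section 2.6). Since $\eta b\ge s$ and $B\le s^{-1/2}$, we get $\|U_{jk}\|_{\psi_2}^2\le C_1\sigma^2$ with $C_1$ universal.

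For small $s$ we also have $\sigma^2\ge32\pi^2C_1^2/\delta^3$. So Proposition 12 applies, with parameters $m,\sigma,C_1$ that do not depend on $\eta$ or $N$.

**Step 2: The budget.** Put $n=\eta N/((1+\delta)^4s)$, and consider Algorithm 1 without its budget. Since $b\le(1+\delta)s/\eta$, the variables $W_i$ take at most $(1+\delta)^3sn/\eta$ calls in total.

There are at most $3n+1$ uses of Lemma 13, and we count the final RHK call as part of the last one. Given the past, each uses a number of calls $\mathcal N$ with $\mathbb E\exp(\eta\mathcal N/(C_2s^2))\le2$, where $C_2$ is universal. If $s\le\delta/(4C_2)$, the probability that together they exceed $\delta sn/\eta$ calls is at most
$$2^{3n+1}e^{-\delta n/(C_2s)}\le2e^{-n}.$$
Outside this event, the total number of calls is at most $(1+\delta)^4sn/\eta=N$.

**Step 3: The error.** If $J$ had law exactly $p(w)$, the output of the unbudgeted algorithm would have law $\pi^X$. Therefore
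$$\operatorname{err}(\mathcal F_G,\eta,N)\le Ce^{-(1-2\delta)2\pi^2n/\sigma^2}+2e^{-n}\le(C+2)\exp\Big(-\frac{(1-2\delta)\,2\pi^2\eta N}{(1+2\delta)(1+\delta)^4}\Big),$$
where we used $\sigma^2\ge2\pi^2$. Since $\delta$ is arbitrary, this is the stated bound. ∎

## Appendix C: Proofs of the Remaining Results in Section 4

**Proof of Theorem 6.** **Step 1: The upper bound.** For $\alpha<1$, use Theorem 5 with $\delta=1/2$.

For $\alpha\ge1$, use Theorem 6 of Guan et al. (2025). Under $\alpha$-LSI and $\operatorname{Ric}\ge-K$, it states that the iterates of the proximal sampler satisfy
$$\mathrm{KL}(\rho_N\|\pi^X)\le\Big(1+\alpha\,\frac{1-e^{-K\eta}}K\Big)^{-2N}\mathrm{KL}(\rho_0\|\pi^X).$$
The uniform law has $\mathrm{KL}(\rho_0\|\pi^X)\le G$. For small $\eta$, Pinsker's inequality bounds the error by $\sqrt{G/2}\,e^{-\alpha\eta N/2}$.

**Step 2: A target stretched along a geodesic.** Put $\ell=1/(7\sqrt\lambda)\le1/7$. Let $\gamma:[-\frac12,\frac12]\to M$ be a unit-speed minimizing geodesic. Take Fermi coordinates $(t,z)$ on a tube around $\gamma((-2\ell,2\ell))$, thin enough that the metric tensor lies between $1/2$ and $2$ times the Euclidean one. When $d=1$ there is no $z$ coordinate.

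Let $\chi(z)\in[0,1]$ be a smooth cutoff, compactly supported in the cross-section and equal to 1 near $z=0$. Fix once and for all a smooth odd function $\psi$ with $0\le\psi'<1$ and $\psi=\frac12$ on $[1,\infty)$. For $s\le\ell^2$, define
$$\Phi_s(t,z)=\Big(t+\ell\chi(z)\big[\psi(t/\sqrt s)-\psi(t/\ell)\big],\ z\Big).$$
This map is the identity near the boundary of the tube, and its first coordinate has positive $t$-derivative. It therefore extends to a diffeomorphism of $M$. Its Euclidean differential has norm at most $\ell/\sqrt s+O(1)$ as $s\to0$. So for small $s$, it is $(3\ell/\sqrt s)$-Lipschitz on $M$.

By Fact 1, $\nu(s,\gamma(0),\cdot)$ satisfies an LSI with constant $1/(2s)$ for small $s$. Let $\pi^X_0\propto e^{-f}$ be its image under $\Phi_s$. This measure has a smooth positive density and satisfies an LSI with constant $1/(18\ell^2)$.

Under the heat kernel, $(t,z)/\sqrt s$ converges in law to a standard Gaussian vector as $s\to0$. Hence $\pi_0^X$ converges weakly to the law of $\gamma(\ell\psi(\xi))$, where $\xi\sim\mathcal N(0,1)$.

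**Step 3: A zero at scale $1/\ell$.** Let $h_0$ be the function $d(\cdot,\gamma(-\frac12))-\frac12$ clipped to $[-\ell/2,\ell/2]$. Its law under $\pi_0^X$ converges to that of $\ell\psi(\xi)$.

As noted after Theorem 10, the function $\theta\mapsto\mathbb Ee^{\theta\psi(\xi)}$ has a zero $\theta_*$. This zero is not real and depends only on $\psi$. Choose $s$ small. Then choose a smooth $h$ uniformly close to $h_0$, with $|\operatorname{grad}h|\le1$ and $|h|\le\ell/2$. By Hurwitz's theorem, $Z$ has a zero $\theta_0$ with
$$|\ell\theta_0-\theta_*|\le\tfrac12|\operatorname{Im}\theta_*|.$$

Take $r=1/\ell$. For $|\theta|\le r$, the oscillation of $\theta h$ is at most 1. By the Holley–Stroock principle (Bakry et al., 2014, Section 5.1), such a perturbation reduces the LSI constant by at most a factor $e$. So $\pi^X_\theta$ satisfies an LSI with constant
$$\frac1{18e\ell^2}\ge\frac1{49\ell^2}=\lambda\ge\alpha.$$
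Thus $\mathcal E_r\subset\mathcal F_{G,\alpha}$ for $G\ge G_0:=\sup|\operatorname{grad}f|+r$. Finally, $r^2=49\lambda$, and $\theta_0/r$ lies in a fixed compact subset of $\mathbb C\setminus\mathbb R$. Theorem 10(1) gives the lower bound with a universal $c_*$. ∎

**Proof of Proposition 7.** Let $d(x_0,x_1)=1$. Choose $f\in\mathcal F_G$ within 1 of $G\min\{d(\cdot,x_0),d(\cdot,x_1)\}$. Fix a smooth $\varphi:M\to[0,1]$ that equals 0 on $B(x_0,\frac14)$ and 1 on $B(x_1,\frac14)$.

The integral of $e^{-f}$ over each of these balls, and over $M$, is of order $G^{-d}$. Hence, for large $G$,
$$\operatorname{Var}_{\pi^X}\varphi\ge c,\qquad\int|\operatorname{grad}\varphi|^2d\pi^X\le CG^de^{-G/4}.$$

Let $X\sim\pi^X$ and $Y\sim\nu(\eta,X,\cdot)$. The transition operator $\mathsf Pg=\mathbb E[\mathbb E[g(X)|Y]\,|\,X]$ is self-adjoint on $L^2(\pi^X)$, with spectrum in $[0,1]$. With $\bar\varphi=\varphi-\pi^X(\varphi)$, we have
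$$\langle\bar\varphi,(I-\mathsf P)\bar\varphi\rangle=\mathbb E\operatorname{Var}(\varphi(X)|Y)\le\mathbb E(\varphi(X)-\varphi(Y))^2=\eta\int|\operatorname{grad}\varphi|^2d\pi^X+O(\eta^2).$$
For large $G$ and small $\eta$, this is at most $\eta e^{-G/5}\operatorname{Var}_{\pi^X}\varphi$.

Take $\rho_0=(1+\bar\varphi)\pi^X$. Jensen's inequality for the spectral measure of $\bar\varphi$ gives
$$\|\rho_k-\pi^X\|_{TV}\ge\langle\bar\varphi,\mathsf P^k\bar\varphi\rangle\ge c\,(1-\eta e^{-G/5})^k.\qquad∎$$

**Proof of Corollary 8.** Apply Theorem 5 with $\delta/4$ in place of $\delta$. The exact oracle is $\zeta$-accurate, which gives the lower bound.

For the upper bound, take $N=\lfloor(1+\delta)\log^2(1/\varepsilon)/(2\pi^2)\rfloor$. With the exact oracle, Algorithm 1 has error $O(\varepsilon^{(1+\delta)(1-\delta/4)})=o(\varepsilon)$. Coupling the exact and inexact replies one call at a time adds at most $N\zeta=o(\varepsilon)$. ∎

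## Appendix D: Auxiliary Results

**Proof of Lemma 4.** Write $\mathbb E_\nu$ for expectation under $\nu(t,\cdot,y)$. Call $W$ *standard* if $\mathbb E_\nu e^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$. A standard variable satisfies $\mathbb E_\nu W^2\le1$, $\mathbb E_\nu W^4\le16$ and $\mathbb E_\nu e^{W^2/4}\le\sqrt2$.

**Step 1: Two standard variables.** By the upper entropy bound in Fact 1 and Herbst's argument, $(h-\mathbb E_\nu h)/\sqrt{\tau_+}$ is standard.

Next let $g=e^{\lambda S}/\mathbb E_\nu e^{\lambda S}$, viewed as a fixed smooth function of $x$. Put $a=\mathbb E_\nu[gS]=\langle v,\operatorname{grad}P_tg(y)\rangle$. The lower entropy bound in Fact 1 gives
$$\log\mathbb E_\nu e^{\lambda S}=\lambda a-\mathbb E_\nu[g\log g]\le\lambda a-\frac{\tau_-a^2}2\le\frac{\lambda^2}{2\tau_-}.$$
So $\sqrt{\tau_-}\,S$ is standard.

**Step 2: The tilt by $e^{-f}$.** The reply $X$ has density $\varrho=e^{-f}/\mathbb E_\nu e^{-f}$ relative to $\nu(t,\cdot,y)$. By Jensen's inequality and Step 1,
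$$\mathbb E_\nu\varrho^2\le\mathbb E_\nu e^{-2(f-\mathbb E_\nu f)}\le e^{2G^2\tau_+}.$$
Hence $\beta=(\mathbb E_\nu(\varrho-1)^2)^{1/2}\to0$ as $t\to0$, uniformly in $f$ and $y$. For standard $W$, Cauchy–Schwarz gives
$$\mathbb EW(X)^2\le1+4\beta,\qquad\mathbb Ee^{W(X)^2/8}\le2^{1/4}(1+\beta).$$
Since $\tau_\pm/t\to1$, this proves part 1 and the two inequalities of part 2. The formula for $\mathbb ES$ follows by differentiating $P_te^{-f}$ under the integral sign.

**Step 3: Part 3.** Fact 1 gives $|\operatorname{grad}u_t|\le e^{Kt/2}G\le2G$. Integrating $\mathbb E_\nu|S|\le\tau_-^{-1/2}$ along a minimizing geodesic gives, for small $t$,
$$\|\nu(t,\cdot,y)-\nu(t,\cdot,y')\|_{TV}\le\tfrac12\sqrt{t/\tau_-}\le0.6.$$
The minimum in part 3 therefore has mean at least $0.4$ under $\mathbb E_\nu$. Under the law of $X$, its mean is at least $0.4-\beta\ge1/4$. ∎

**Lemma 15.** *Suppose a routine has cost $\mathcal O(a)$ when measured in uses of subroutines. Suppose each use, given the past, has cost $\mathcal O(a')$. Then the routine has cost $\mathcal O(aa')$.*

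**Proof.** Let $\mathcal N$ be the number of uses. Let $X_i$ be the cost of the $i$-th use divided by $Ca'$, so that $\mathbb E[e^{X_i}\,|\,\text{past}]\le2$. Then $\Xi_k=2^{-k}\exp(\sum_{i\le k}X_i)$ is a nonnegative supermartingale, and $\mathbb E\,\Xi_{\mathcal N}\le1$. For $0<\lambda\le1/2$, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\exp\Big(\lambda\sum_{i\le\mathcal N}X_i\Big)=\mathbb E\big[\Xi_{\mathcal N}^\lambda\,2^{\lambda\mathcal N}\big]\le\big(\mathbb E\,4^{\lambda\mathcal N}\big)^{1/2}.$$
The right side is at most 2 when $\lambda=c/a$ for a small universal constant $c$. ∎
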